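# Convergence or collapse: the EM and sequential Neighborhood EM algorithms for Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ambroise and Govaert (1998) studied the Neighborhood EM algorithm, which fits a Gaussian mixture under a spatial penalty of weight $\beta$. They treated its E-step for $\beta<1/V_{\max}$, where $V_{\max}$ is the largest number of neighbors, and stated without proof that the whole algorithm converges if its criterion is bounded. We prove this statement for every $\beta\ge0$ when the E-step updates the objects one at a time. We also prove it for simultaneous or exact E-steps when $\beta<2/V_{\max}$, and the constant 2 cannot be raised. The data must not lie in a hyperplane, but the dimension, the number of classes and the starting point are arbitrary. Either the criterion tends to infinity and the smallest covariance determinant tends to zero, or the partition and all the parameters converge, including those of classes that become empty. The case $\beta=0$ is the ordinary EM algorithm.

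*Keywords:* EM algorithm; Gaussian mixtures; Spatial data; Degeneracy; Łojasiewicz inequality; Ax–Schanuel theorem

## 1. Introduction

In spatial clustering, objects that are neighbors on a map or in an image are expected to share a class. The Neighborhood EM algorithm (NEM) encourages this by adding a penalty to the criterion of the EM algorithm (Dempster et al., 1977). Ambroise and Govaert (1998) gave a condition under which the inner iteration of its E-step converges. For the algorithm as a whole, they asserted that partitions and parameters converge whenever both steps are maximizations and the criterion is bounded. Monotonicity, however, only shows that the *values* of the criterion converge.

The difficulty is already present for ordinary EM, and it has three sources. Stationary points need not be isolated, since two identical classes can divide their weight in any ratio. A covariance matrix may approach singularity. Finally, a class may become empty: its mean and covariance continue to be updated, but their influence on the criterion vanishes. The spatial penalty favors this last event (Section 4.3).

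Earlier work falls into four groups:

- *General theory of EM.* Boyles (1983) and Wu (1983) observed that the original argument for convergence of the parameters was flawed. Wu's results require compact level sets inside the parameter space, and further conditions such as isolated stationary points. Chrétien and Hero (2008) studied cluster points on the boundary.
- *Łojasiewicz inequalities.* These remove the need for isolated stationary points (Absil et al., 2005; Attouch and Bolte, 2009), and Noll (2025) applied them to EM. In its usual form the method needs iterates that stay away from the boundary. It does not control parameters on which the criterion has ceased to depend.
- *Degeneracy.* Biernacki and Chrétien (2003) and Ingrassia and Rocci (2011) showed that EM is attracted very quickly to a singular solution once it is close to one.
- *Special models.* Examples are two symmetric components (Wu and Zhou, 2021), univariate mixtures (arXiv:2612.34252), and the two-class E-step with fixed parameters and fields of one sign (Koehler, 2019).

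This paper shows that a run of EM, or of NEM with sequential updates, converges as soon as its criterion stays bounded, provided that the data do not lie in a hyperplane. Nothing is assumed about the stationary points or the cluster points. To our knowledge this is new even for ordinary EM.

Section 2 defines the model and the algorithm. Section 3 contains the convergence theorem and its proof. Section 4 applies it to common models and shows by examples that its restrictions are needed.

## 2. Gaussian mixture and spatial clustering

### 2.1. The criterion

Throughout, the data $x_1,\dots,x_N\in\mathbb R^d$ are not contained in an affine hyperplane. A Gaussian density $f(x|\theta)$ is described by $\theta=(\mu,\Lambda)$, where $\Lambda=\Sigma^{-1}$ is the precision matrix. We write $\|u\|_\Lambda^2=u^{\mathrm T}\Lambda u$, and unmarked norms are Euclidean. The parameter $\Phi$ collects the proportions $p_k$ and the $\theta_k$, for $k=1,\dots,K$.

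A classification matrix $c=(c_{ik})$ has nonnegative entries, and each row $c_i$ sums to one. The neighborhood matrix $V=(v_{ij})$ is symmetric and nonnegative with zero diagonal, and $V_{\max}=\max_i\sum_jv_{ij}$. For $\beta\ge0$, NEM uses the penalized form of the criterion of Hathaway (1986):

$$
U(c,\Phi)=\sum_{i,k}c_{ik}\log\frac{p_kf(x_i|\theta_k)}{c_{ik}}+\frac\beta2\sum_{i,j}v_{ij}\,c_i^{\mathrm T}c_j. \tag{1}
$$

Define

$$
F_{ik}(c,\Phi)=\frac{p_kf(x_i|\theta_k)\exp\{\beta(Vc)_{ik}\}}{Z_i(c,\Phi)}, \tag{2}
$$

where $Z_i$ normalizes row $i$. As a function of $c_i$ alone, $U$ equals $-\mathrm{KL}(c_i\,\|\,F_i(c,\Phi))$ plus a constant, where KL is the Kullback–Leibler divergence.

### 2.2. Covariance models

The precision matrices belong to a set $\mathcal P$. We require $\mathcal P$ to be nonempty, convex, semialgebraic (defined by finitely many polynomial conditions), and relatively closed in the cone of positive definite matrices. In the *separate* model each class has its own $\Lambda_k\in\mathcal P$. In the *common* model all classes share one.

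The model of Ambroise and Govaert is the separate model with $\mathcal P$ the whole cone. Other choices give diagonal, spherical or known covariances, or a variance floor $\Sigma\succeq\varepsilon I$.

For a probability vector $w$ with $N$ positive entries, put

$$
\mu(w)=\sum_iw_ix_i,\qquad S(w)=\sum_iw_i(x_i-\mu(w))(x_i-\mu(w))^{\mathrm T}.
$$

The matrix $S(w)$ is positive definite. Let $L(S)$ be the maximizer over $\Lambda\in\mathcal P$ of

$$
J(\Lambda,S)=\log\det\Lambda-\operatorname{tr}(S\Lambda).
$$

When $c$ has positive entries, the maximizer $M(c)$ of $U(c,\cdot)$ is given by

$$
p_k=\frac1N\sum_ic_{ik},\qquad w_{ik}=\frac{c_{ik}}{Np_k},\qquad \mu_k=\mu(w_k),\qquad S_k=S(w_k), \tag{3}
$$

with $\Lambda_k=L(S_k)$ in the separate model and $\Lambda_k=L(\sum_lp_lS_l)$ in the common model.

### 2.3. The algorithm

A run is a sequence $(c^q,\Phi^q)$ with $\Phi^q=M(c^q)$, where $c^0$ has positive entries. An arbitrary initialization with positive proportions has this form after one iteration. The E-step produces $c^{q+1}$ from $c^q$, with $\Phi^q$ fixed, in one of three ways:

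- *Sequential.* One or more sweeps are made. A sweep visits every object once, in any order, and replaces $c_i$ by $F_i(c,\Phi^q)$.
- *Simultaneous.* The substitution $c\leftarrow F(c,\Phi^q)$ is made one or more times. This is the iteration of Ambroise and Govaert.
- *Exact.* The matrix $c^{q+1}$ is a global maximizer of $U(\cdot,\Phi^q)$.

The number of sweeps or substitutions is finite, but may depend on $q$ in any manner. For $\beta=0$ all three versions are ordinary EM. We write $U^q=U(c^q,\Phi^q)$.

## 3. Convergence of NEM

### 3.1. Estimation step

The distance of $c$ from being a fixed point is measured by

$$
\rho(c,\Phi)=\max_{i,k}\left|\log\frac{c_{ik}}{F_{ik}(c,\Phi)}\right|.
$$

**Lemma 1.** *Let $c'$ result from $c$ by one sweep, or by one simultaneous substitution with $\beta V_{\max}<2$. Then*

$$
U(c',\Phi)-U(c,\Phi)\ge\sigma\|c'-c\|^2,\qquad \rho(c',\Phi)\le2\beta V_{\max}\|c'-c\|,
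$$

*where $\sigma=1$ for a sweep and $\sigma=1-\beta V_{\max}/2$ for a substitution.*

**Proof.** Let $\Delta_i=c'_i-c_i$. Its entries sum to zero, so Pinsker's inequality gives

$$
\mathrm{KL}(c_i\|c'_i)\ge\tfrac12\|\Delta_i\|_1^2\ge\|\Delta_i\|^2.
$$

A sweep increases $U$ by $\sum_i\mathrm{KL}(c_i\|c'_i)$. A substitution increases it by the same sum plus $\frac\beta2\sum_{i,j}v_{ij}\Delta_i^{\mathrm T}\Delta_j$, and this term is at least $-\frac12\beta V_{\max}\|c'-c\|^2$.

In both cases $c'_i=F_i(\tilde c,\Phi)$ for a matrix $\tilde c$ whose rows are taken from $c$ or $c'$. By (2), $\log F_{ik}$ is $2\beta V_{\max}$-Lipschitz for the maximum norm. This gives the bound on $\rho$. □

An exact E-step gives $\rho=0$, because every row is optimal. Hence, for exact E-steps and for those of Lemma 1, $U$ does not decrease and there is a constant $A$ such that

$$
\rho(c^{q+1},\Phi^q)^2\le A\,[\,U(c^{q+1},\Phi^q)-U(c^q,\Phi^q)\,]. \tag{4}
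$$

### 3.2. Maximization step

**Lemma 2.** *The map $L$ is well defined, continuous and semialgebraic on positive definite matrices. For any $\Lambda_0\in\mathcal P$,*

$$
\operatorname{tr}(L(S)^{-1}\Lambda_0)+\operatorname{tr}(S\,L(S))\le d+\operatorname{tr}(S\Lambda_0). \tag{5}
$$

**Proof.** The function $J(\cdot,S)$ is strictly concave. It tends to $-\infty$ at infinity and at the boundary of the cone, so it has a unique maximizer $\Lambda\in\mathcal P$. This maximizer is characterized by

$$
\operatorname{tr}[(\Lambda^{-1}-S)(\Lambda'-\Lambda)]\le0\quad\text{for all }\Lambda'\in\mathcal P.
$$

The Tarski–Seidenberg theorem shows that $L$ is semialgebraic, and the choice $\Lambda'=\Lambda_0$ gives (5). By (5), $L$ maps compact sets into compact subsets of the cone. Uniqueness then implies continuity. □

The matrices $S(w)$ are bounded. Thus (5) provides a constant $C_0$ such that every M-step satisfies

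$$
\Lambda_k\succeq C_0^{-1}I,\qquad \sum_kp_k\sum_iw_{ik}\|x_i-\mu_k\|_{\Lambda_k}^2\le C_0. \tag{6}
$$

In the separate model, each inner sum is itself at most $C_0$.

We also need the gain of an M-step. If $\Phi'=M(c)$, then

$$
U(c,\Phi')-U(c,\Phi)=N\,\mathrm{KL}(p'\|p)+\frac N2\sum_kp'_k\Big[\|\mu'_k-\mu_k\|^2_{\Lambda_k}+J(\Lambda'_k,S_k)-J(\Lambda_k,S_k)\Big].
$$

Suppose that all the precision matrices in $\Phi$ and $\Phi'$ have eigenvalues in $[1/R,R]$. On this set $J(\cdot,S)$ is strongly concave, and the new precisions maximize it over the convex set $\mathcal P$. In the common model this is applied after summing over $k$. Since KL dominates the squared Hellinger distance, there is $\sigma_R>0$ with

$$
U(c,\Phi')-U(c,\Phi)\ge\sigma_R\sum_k\Big[\big(\sqrt{p'_k}-\sqrt{p_k}\big)^2+p'_k\|\theta'_k-\theta_k\|^2\Big]. \tag{7}
$$

Because of the factor $p'_k$, this inequality loses control of a class as it empties.

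### 3.3. A finiteness property

Below, "subanalytic" means globally subanalytic. This class of functions contains the semialgebraic functions, and the restrictions of $\exp$ and $\log$ to compact intervals of their domains. It is closed under composition (van den Dries and Miller, 1996). We use four known results.

- **(T1)** If $g$ is differentiable and subanalytic on a bounded open subset of $\mathbb R^n$, there are $\alpha<1$, $C$ and $\varepsilon>0$ such that $|g|^\alpha\le C\|\nabla g\|$ wherever $0<|g|<\varepsilon$. No regularity at the boundary is required (Kurdyka and Parusiński, 1994; Kurdyka, 1998).
- **(T2)** If $\varphi,\psi$ are continuous and subanalytic on a compact set, and $\varphi$ vanishes wherever $\psi$ does, then $|\varphi|^m\le C|\psi|$ for some $m\ge1$ and $C$ (Bierstone and Milman, 1988).
- **(T3)** An infinite subanalytic set contains a nonconstant real-analytic arc (van den Dries and Miller, 1996).
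- **(T4)** Let $y_1,\dots,y_r$, $r\ge1$, be complex power series in one variable, without constant term and linearly independent over $\mathbb Q$. Then $\mathbb C(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})$ has transcendence degree at least $r+1$ over $\mathbb C$ (Ax, 1971).

**Lemma 3.** *Let $\mathcal O$ be the set of matrices of a given size with positive entries and unit row sums. Let $Y_{ab}$ be continuous semialgebraic functions on $\mathcal O$. Then the system*

$$
w_{ab}=\frac{\exp Y_{ab}(w)}{\sum_{b'}\exp Y_{ab'}(w)}\qquad\text{for all }a,b \tag{8}
$$

*has finitely many solutions in each compact subset of $\mathcal O$.*

**Proof.** For $\kappa>0$, the solutions with all entries at least $\kappa$ form a subanalytic set. Suppose that it is infinite. By (T3) it contains a nonconstant analytic arc $w(t)$, $|t|<1$. The functions

$$
y_{ab}(t)=\log\frac{w_{ab}(t)}{w_{a1}(t)}=(Y_{ab}-Y_{a1})(w(t))
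$$

are analytic, and not all of them are constant.

Each $y_{ab}$ is algebraic over the field generated over $\mathbb C$ by the entries of $w(t)$. To see this, describe the graph of $Y_{ab}-Y_{a1}$ by sign conditions on finitely many polynomials $P(w,y)$. At each point $(w,y)$ of the graph, some $P$ vanishes while $P(w,\cdot)$ is not the zero polynomial. Otherwise the graph would contain a vertical segment. A single $P$ has this property for uncountably many $t$. By analyticity, $P(w(t),y_{ab}(t))$ vanishes identically, and this relation is nontrivial.

Choose a $\mathbb Q$-basis $y_1,\dots,y_r$ among the functions $y_{ab}-y_{ab}(0)$, and put $\mathbb F=\mathbb C(e^{y_1},\dots,e^{y_r})$. Here $r\ge1$. Every $e^{y_{ab}}$ is a constant times a product of rational powers of the $e^{y_j}$, so it is algebraic over $\mathbb F$. The same then holds for $w_{ab}=e^{y_{ab}}/\sum_{b'}e^{y_{ab'}}$, and by the preceding paragraph for every $y_j$. The field in (T4) thus has transcendence degree at most $r$, a contradiction. □

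We recall a recent preprint, for which we cannot supply a reference, that combines an analytic arc with Ax's theorem to show that an isotropic Gaussian mixture has finitely many modes. We claim neither that special case nor the idea of this combination. See Améndola et al. (2020) for the question of modes.

### 3.4. The complete algorithm

**Theorem 1.** *Let the data and the covariance model be as in Section 2. Suppose that the E-steps are sequential, with any $\beta\ge0$, or that they are simultaneous or exact, with $\beta V_{\max}<2$. Then every run satisfies exactly one of the following.*

*(i) Collapse: $U^q\to+\infty$ and $\min_k\det\Sigma_k^q\to0$.*

*(ii) Convergence: $U^q$ is bounded, and there are $c^*$, $\Phi^*$ and $\gamma>0$, depending on the run, such that*

$$
\|c^q-c^*\|+\|\Phi^q-\Phi^*\|=O(q^{-\gamma}).
$$

*Every $\Sigma_k^*$ is positive definite, although some $p_k^*$ may be zero. Moreover $c^*=F(c^*,\Phi^*)$, and $\Phi^*$ maximizes $U(c^*,\cdot)$.*

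*For exact E-steps with $\beta V_{\max}\ge2$, the same alternative holds provided that $c^{q+1}-c^q\to0$. Without this proviso, boundedness of $U^q$ still implies that the proportions converge, and that $\theta_k^q$ converges whenever $\lim_qp_k^q>0$.*

**Proof.** The proof uses the following notation:

- $m_i^q=\sum_kp_k^qf(x_i|\theta_k^q)$ is the mixture density at $x_i$.
- $\delta_q=U^{q+1}-U^q$ and $\rho_q=\rho(c^{q+1},\Phi^q)$.
- $a\lesssim b$ means $a\le Cb$ with $C$ independent of $q$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

The exponent $\gamma>0$ will be decreased finitely many times.

The sequence $U^q$ is nondecreasing, and $U^q\le\sum_i\log m_i^q+O(1)$. If it is unbounded, then $\max_k\det\Lambda_k^q\to\infty$, which is (i). From now on assume that it has a finite limit $U^\infty$. Then $\delta_q\to0$, and $\rho_q^2\lesssim\delta_q$ by (4).

*Step 1. The mixture density is bounded above and below at the data.*

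Since $\rho_q$ is bounded, (2) gives $c_{ik}^{q+1}\asymp p_k^qf(x_i|\theta_k^q)/m_i^q$. Substitution in (1) yields

$$
\sum_i\log m_i^q=U(c^{q+1},\Phi^q)+O(1)=O(1).
$$

Given $i$, choose $k$ with $c_{ik}^q\ge1/K$. Then $p_k^q\ge p_k^qw_{ik}^q\ge1/(NK)$, so (6) gives $\|x_i-\mu_k^q\|^2_{\Lambda_k^q}\le C_0NK$. For this $k$,

$$
m_i^q\gtrsim(\det\Lambda_k^q)^{1/2}\gtrsim1. \tag{9}
$$

The $m_i^q$ are bounded below and their product is bounded above. Hence $m_i^q\asymp1$, and

$$
c_{ik}^{q+1}\asymp p_k^qf(x_i|\theta_k^q)\qquad\text{for all }i,k. \tag{10}
$$

*Step 2. All precision matrices are bounded.*

In the common model this follows from (9) and (6). In the separate model, we must exclude a class whose large precision is offset by a small proportion. Fix a class and omit its index.

For each $q$, some object $j$ satisfies $\|x_j-\mu^q\|^2_{\Lambda^q}\le C_0$. We have $p^{q+1}\ge c_j^{q+1}/N$ and $w_i^{q+1}\le c_i^{q+1}/c_j^{q+1}$. Also

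$$
\|x_i-\mu^q\|_{\Lambda^q}^2\ge\tfrac12\|x_i-x_j\|_{\Lambda^q}^2-C_0 .
$$

Therefore (10) implies

$$
p^{q+1}\gtrsim p^q(\det\Lambda^q)^{1/2},\qquad w_i^{q+1}\lesssim\exp\{-\tfrac14\|x_i-x_j\|^2_{\Lambda^q}\}. \tag{11}
$$

Let $\lambda_q$ be the largest eigenvalue of $\Lambda^q$. We claim that $\det\Lambda^{q+1}/\det\Lambda^q\to\infty$ along any subsequence on which $\lambda_q\to\infty$.

After a further extraction, we may assume that $j$ is constant and that $\Lambda^q/\lambda_q\to B$, where $B\succeq0$ and $\operatorname{tr}B\ge1$. For $\Lambda\in\mathcal P$ and $t\ge0$, the positive definite matrix $\Lambda+tB$ is the limit of $(1-t/\lambda_q)\Lambda+(t/\lambda_q)\Lambda^q$. It therefore belongs to $\mathcal P$.

Compare the result of the M-step with the admissible parameter $(x_j,\Lambda^q+\lambda_q^2B)$. Optimality gives

$$
\log\det\Lambda^{q+1}\ge\log\det(\Lambda^q+\lambda_q^2B)-\sum_iw_i^{q+1}\|x_i-x_j\|^2_{\Lambda^q}-\lambda_q^2\sum_iw_i^{q+1}\|x_i-x_j\|_B^2 .
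$$

The first sum is bounded, by (11). If $\|x_i-x_j\|_B>0$, then $\|x_i-x_j\|^2_{\Lambda^q}\gtrsim\lambda_q$, so $w_i^{q+1}$ is exponentially small in $\lambda_q$. The last term thus tends to zero. Finally,

$$
\frac{\det(\Lambda^q+\lambda_q^2B)}{\det\Lambda^q}\ge1+\lambda_q^2\operatorname{tr}\big((\Lambda^q)^{-1}B\big)\ge1+\lambda_q .
$$

This proves the claim.

Consequently there is $R$ such that $\det\Lambda^q\ge R$ implies $\det\Lambda^{q+1}\ge2\det\Lambda^q$. If $\Lambda^q$ were unbounded, its determinant would reach $R$, by (6), and would then tend to infinity. By (11), $p^{q+1}/p^q$ would tend to infinity. This is impossible, since $0<p^q\le1$.

All the $\theta_k^q$ therefore remain in a compact set of nonsingular parameters, and $f(x_i|\theta_k^q)\asymp1$. From (10) we obtain, for some $\kappa>0$,

$$
c_{ik}^{q+1}\asymp p_k^{q+1}\asymp p_k^q,\qquad w_{ik}^q\ge\kappa . \tag{12}
$$

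*Step 3. The proportions and the nonempty classes converge.*

We use square-root coordinates on the simplex, as is classical for selection equations (Akin, 1979). For $s\in(0,2)^{N\times K}$, put $c_{ik}(s)=s_{ik}^2/\sum_ls_{il}^2$. Let $\Omega$ be the set of $s$ for which all the weights $w_{ik}$ of $c(s)$ exceed $\kappa/2$. It is open, bounded and semialgebraic, and it contains every $s^q=(\sqrt{c_{ik}^q})$. Define

$$
g(s)=U\big(c(s),M(c(s))\big)-U^\infty .
$$

Since $c_{ik}/p_k=Nw_{ik}$, the logarithms of the proportions cancel:

$$
g=\sum_{i,k}c_{ik}\big[\log f(x_i|\theta_k)-\log(Nw_{ik})\big]+\frac\beta2\sum_{i,j}v_{ij}c_i^{\mathrm T}c_j-U^\infty .
$$

On $\Omega$ the matrices $S_k$ are uniformly positive definite. By (5), the $\Lambda_k$ range in a compact subset of the cone. Each remaining logarithm is thus applied to a semialgebraic function with values in a compact subinterval of $(0,\infty)$. Hence $g$ is subanalytic, even though the proportions may approach zero in $\Omega$.

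The maximizer $M(c)$ is unique and continuous. So $g$ is differentiable, and its gradient may be computed with $\Phi$ held at $M(c)$. Put $h_{ik}=\log(F_{ik}(c,M(c))/c_{ik})$. At $s=\sqrt c$,

$$
\frac{\partial g}{\partial s_{ik}}=2\sqrt{c_{ik}}\Big(h_{ik}-\sum_lc_{il}h_{il}\Big).
$$

It follows that $\|\nabla g\|^2\le4\sum_{i,k}c_{ik}(h_{ik}-t_i)^2$ for any numbers $t_i$. At $c=c^{q+1}$, a suitable choice of $t_i$ gives

$$
h_{ik}-t_i=\log\frac{F_{ik}(c^{q+1},\Phi^q)}{c_{ik}^{q+1}}+\log\frac{p_k^{q+1}}{p_k^q}+\log\frac{f(x_i|\theta_k^{q+1})}{f(x_i|\theta_k^q)} .
$$

By (12), $p_k^{q+1}\log^2(p_k^{q+1}/p_k^q)\lesssim\big(\sqrt{p_k^{q+1}}-\sqrt{p_k^q}\big)^2$. Also $\log f(x_i|\cdot)$ is Lipschitz on the compact set of Step 2. Using (7), we find

$$
\|\nabla g(s^{q+1})\|^2\lesssim\rho_q^2+\sum_k\Big[\big(\sqrt{p_k^{q+1}}-\sqrt{p_k^q}\big)^2+p_k^{q+1}\|\theta_k^{q+1}-\theta_k^q\|^2\Big]\lesssim\delta_q . \tag{13}
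$$

The rest of this step is the usual Łojasiewicz argument. Let $r_q=U^\infty-U^q$. In (T1) we may take $\frac12<\alpha<1$, and then (13) gives $r_{q+1}^{2\alpha}\lesssim r_q-r_{q+1}$ for large $q$. Summing over $n\le q<2n$ yields $n\,r_{2n}^{2\alpha}\lesssim r_n$.

Put $\nu=1/(2\alpha-1)>1$ and $u_n=n^\nu r_n$. The last inequality reads $u_{2n}^{2\alpha}\lesssim u_n$, so $u_n$ is bounded along the powers of two. By monotonicity $r_n=O(n^{-\nu})$. The Cauchy–Schwarz inequality gives $\sum_{n\le q<2n}\sqrt{\delta_q}\le\sqrt{nr_n}$, and therefore

$$
\sum_{q\ge n}\sqrt{\delta_q}=O(n^{-\gamma}),\qquad\gamma=(\nu-1)/2 .
$$

By (13), each $p_k^q$ converges to some $p_k^*$ with error $O(q^{-\gamma})$. The same holds for $\theta_k^q$ when $p_k^*>0$, and in particular for the precision of the common model. Also $\rho_q=O(q^{-\gamma})$. So far we have used no property of the E-step other than ascent and (4). This proves the last sentence of the theorem.

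*Step 4. The classification matrices converge.*

Every product $p_k^qf(x_i|\theta_k^q)$ converges with error $O(q^{-\gamma})$, and its limit is zero when $p_k^*=0$. Hence $F(\cdot,\Phi^q)$ converges uniformly, at the same rate, to a map $F^*$.

A fixed point of $F^*$ vanishes in the columns with $p_k^*=0$. Its other entries are bounded below and satisfy (8) with affine functions $Y_{ik}$. By Lemma 3, $F^*$ has finitely many fixed points. Since $\rho_q\to0$, every cluster point of $c^q$ is one of them.

A bounded sequence with finitely many cluster points converges if its increments tend to zero. This settles exact E-steps under the proviso $c^{q+1}-c^q\to0$.

For sequential or simultaneous E-steps, consider the longer sequence of all matrices obtained after a sweep or a substitution. Each such operation in iteration $q$ gains at most $\delta_q$. By Lemma 1, the increments of this sequence tend to zero and its cluster points are fixed by $F^*$. So it converges.

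For exact E-steps with $\beta V_{\max}<2$, the fixed point is unique. Indeed the normalized exponential has Jacobian $\operatorname{diag}(u)-uu^{\mathrm T}$, of operator norm at most $\frac12$, so $F^*$ is a contraction.

In each case $c^q\to c^*$. Moreover $\|c^q-F^*(c^q)\|=O(q^{-\gamma})$. Apply (T2) on a small closed ball around the isolated fixed point $c^*$. After decreasing $\gamma$, we get $\|c^q-c^*\|=O(q^{-\gamma})$.

*Step 5. The empty classes converge.*

Let $p_k^*=0$, and write $w^q=w_k^q$. By Step 4, $1/Z_i(c^{q+1},\Phi^q)$ converges to some $a_i>0$ with error $O(q^{-\gamma})$. Put $\theta(w)=(\mu(w),L(S(w)))$ in the separate model. In the common model put $\theta(w)=(\mu(w),\Lambda^*)$, where $\Lambda^*$ is the limiting precision. Define

$$
T(w)_i=\frac{a_if(x_i|\theta(w))}{\sum_ja_jf(x_j|\theta(w))},\qquad H(w)=\sum_iw_i\log\frac{a_if(x_i|\theta(w))}{w_i}.
$$

For a fixed covariance, $T$ is the Gaussian mean shift, which is itself an EM algorithm (Carreira-Perpiñán, 2007).

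When column $k$ of (2) is normalized, the factor $p_k^q$ cancels. Both $\rho_q$ and $(Vc^{q+1})_{ik}$ are $O(q^{-\gamma})$, so

$$
w^{q+1}=T(w^q)+O(q^{-\gamma}). \tag{14}
$$

The determinant in the Gaussian density also cancels from $T$. Thus $T(w)=w$ is a system (8), with one row and with

$$
Y_i(w)=\log a_i-\tfrac12\|x_i-\mu(w)\|^2_{\Lambda(w)},
$$

where $\Lambda(w)$ is the precision in $\theta(w)$. By Lemmas 2 and 3, $T$ has finitely many fixed points in each compact subset of the open simplex.

Let $D(w)=\log\sum_ja_jf(x_j|\theta(w))$. Then $H(w)=D(w)-\mathrm{KL}(w\|T(w))$. Replacing the maximizer $\theta(T(w))$ by $\theta(w)$ shows that $H(T(w))\ge D(w)$. Therefore

$$
H(T(w))-H(w)\ge\|T(w)-w\|^2 .
$$

As with $g$, uniqueness and continuity of the maximizer make $H$ continuously differentiable. Since $w_i^q\ge\kappa$, (14) gives

$$
H(w^{q+1})-H(w^q)\ge\|T(w^q)-w^q\|^2-Cq^{-\gamma}. \tag{15}
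$$

The errors in (15) need not be summable, which is why finiteness is needed. We use a level-crossing argument familiar from stochastic approximation (Benaïm, 1999).

Suppose that $H(w^q)$ does not converge. Choose $\ell$ strictly between its lower and upper limits, and different from the values of $H$ at the fixed points with entries at least $\kappa$. Infinitely many $q$ satisfy $H(w^q)\ge\ell>H(w^{q+1})$. Along them, (15) forces $T(w^q)-w^q\to0$ and $H(w^q)\to\ell$. A cluster point is then a fixed point with value $\ell$, a contradiction.

So $H(w^q)$ converges, and (15) gives $T(w^q)-w^q\to0$. All cluster points of $w^q$ are fixed points, and its increments tend to zero by (14). Hence $w^q\to w^*$ and $\theta_k^q\to\theta(w^*)$.

It remains to bound the speed. Put $e_q=H(w^q)-H(w^*)$. By (T2) near the isolated fixed point $w^*$, and by (15), there are $b>0$ and $m\ge1$ such that for large $q$

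$$
e_{q+1}-e_q\ge b\big(|e_q|+\|\theta(w^q)-\theta(w^*)\|\big)^m-Cq^{-\gamma}. \tag{16}
$$

Choose $\eta>0$ with $\eta m<\min(\gamma,1)$, and let $n$ be large. For $q\ge n$, no step decreases $e_q$ by more than $n^{-\eta}$. Whenever $|e_q|\ge n^{-\eta}$, the next step increases it by at least $\frac b2n^{-\eta m}$.

The sequence cannot reach $n^{-\eta}$, because it would stay above that level while tending to zero. It is bounded and $n^{1-\eta m}\to\infty$, so it exceeds $-n^{-\eta}$ at some time between $n$ and $2n$. From then on it stays above $-2n^{-\eta}$. Thus $e_q=O(q^{-\eta})$, and (16) gives $\|\theta(w^q)-\theta(w^*)\|=O(q^{-\eta/m})$.

All the parameters now converge at a polynomial rate. The two properties of the limit follow by passing to the limit in $\rho_q\to0$ and in $U(c^q,\Phi^q)\ge U(c^q,\Phi)$, with the convention $0\log0=0$. □

## 4. An application to common models

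### 4.1. Ordinary EM and models without collapse

For $\beta=0$, the log-likelihood of $\Phi^q$ lies between $U^q$ and $U^{q+1}$. Theorem 1 then reads as follows.

**Corollary 1.** *For data not contained in a hyperplane and any covariance model of Section 2.2, every run of EM has either a likelihood that tends to infinity or a convergent sequence of parameters.*

In many models the first case cannot occur.

**Corollary 2.** *For data not contained in a hyperplane, every run of EM, and of sequential NEM with any $\beta\ge0$, converges in each of the following cases:*

- *$\mathcal P$ is bounded, as it is for known covariances or a variance floor;*
- *the covariance is common, and the data do not lie on $K$ parallel hyperplanes.*

**Proof.** It suffices to bound the precisions, and the first case is immediate. In the second, for a unit vector $u$,

$$
u^{\mathrm T}\Big(\sum_kp_kS_k\Big)u\ge\frac1N\sum_i\min_k\big(u^{\mathrm T}(x_i-\mu_k)\big)^2 .
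$$

The means lie in the convex hull of the data, so the right side is bounded away from zero by compactness. Then (5) bounds the precision. □

### 4.2. Strong penalties

The restrictions on simultaneous and exact E-steps are needed. Take four objects forming two disjoint edges, each joining a datum $-1$ to a datum $+1$. Thus $V_{\max}=1$. Let $K=2$ and $\beta>2$. Let $\Phi$ consist of two standard normal classes with equal proportions, and write $z_i=c_{i1}-c_{i2}$. Let $z>0$ solve $z=\tanh(\beta z/2)$.

- On each edge the maximizers of $U(\cdot,\Phi)$ are $(z,z)$ and $(-z,-z)$. If the two edges receive opposite signs, the M-step returns $\Phi$. An exact E-step may therefore exchange the signs at every iteration. The criterion is constant and $c^q$ does not converge.
- Give the two edges the values $(z,-z)$ and $(-z,z)$. The M-step again returns $\Phi$, and one simultaneous substitution reverses all signs. The resulting run has period two.

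Cycles of the second kind are well known for parallel updates (Marcus and Westervelt, 1989). They are consistent with the failure to converge that Ambroise and Govaert observed for large $\beta$. A small change of the M-step restores the alternative for the parameters.

**Corollary 3.** *In the setting of Section 2, let $\beta\ge0$ be arbitrary. Suppose that each E-step makes a positive even number of simultaneous substitutions, continuing from the last matrix computed. Suppose that the M-step is applied to the average of the last two matrices. Then either $\min_k\det\Sigma_k^q\to0$ or $\Phi^q$ converges.*

**Proof.** Make two copies $(i,0)$ and $(i,1)$ of each object, and join $(i,0)$ to $(j,1)$ with weight $v_{ij}$. Two substitutions amount to one sweep of this graph, copy 0 first. The M-step for the doubled data is the averaged M-step. Theorem 1 applies. □

### 4.3. Empty classes and slow convergence

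Classes can empty for every $\beta>0$. On a regular graph with at least one edge, let all rows of $c$ equal $(p,1-p)$, with $p>\frac12$. Both classes receive the same mean and covariance. One substitution multiplies $p/(1-p)$ by $\exp\{\beta V_{\max}(2p-1)\}$. So $p\to1$, while the criterion stays bounded.

In the models of Corollary 2, emptying occurs from an open set of starting points when $\beta$ is large and $V_{\min}=\min_i\sum_jv_{ij}$ is positive. There, all the ratios $f(x_i|\theta_k)/f(x_i|\theta_l)$ are at most a constant $R$ that does not depend on $\beta$. Suppose that $1-c_{i1}\le\varepsilon\le\frac14$ for all $i$. By (2), the next sequential E-step gives

$$
1-c_{i1}\le\tfrac43R\,e^{-\beta V_{\min}/2}\,\varepsilon .
$$

For large $\beta$, all classes but the first therefore empty geometrically.

The polynomial rate in Theorem 1 cannot be replaced by a geometric one. Take $\beta=0$, the data $\pm1$, and two classes with known variance 1, equal proportions and means $\pm\mu$. The iteration is $\mu\leftarrow\tanh\mu$, and for $\mu^0>0$ the error is of order $q^{-1/2}$.

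## 5. Concluding remarks

Theorem 1 separates the choice of $\beta$ from the question of convergence. With sequential updates, the penalty can be chosen for the quality of the partition alone. On the four-neighbor pixel grid, a sweep can be made by updating the two colors of a checkerboard in turn, at the cost of one simultaneous substitution. With a variance floor, every such run converges.

The theorem does not say that the limit is a global, or even a local, maximum. Its exponent $\gamma$ is not explicit. In a run that collapses, it does not describe what happens to the other classes.

The covariance models exclude some of those of Celeux and Govaert (1995), such as equal volumes with different shapes. The treatment of empty classes also uses a particular feature of the Gaussian family: its natural parameters are algebraic functions of the weights. This fails for Bernoulli and Poisson classes, which our proof does not cover.
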